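# Continuous Insertion between Pseudo-Upper and Lower Semicontinuous Multifunctions

Claude

*Autonomous unpublished manuscript*

Let $P\subset Q$ be multifunctions whose values are weak\* closed convex sets containing the origin in a dual Banach space $X$, with $P$ pseudo-upper semicontinuous and $Q$ lower semicontinuous for the norm. We ask whether a multifunction with both properties can be inserted between them; for reflexive $X$ this means a Mosco continuous one. It is shown that insertion is always possible over compact (or normal countably paracompact) parameter spaces iff $X$ is separable, and over normal spaces iff $X$ is separable and reflexive. For sequences in a reflexive space it is always possible iff the density of $X$ is less than the bounding number. In the two separable cases, convex cones can be inserted between convex cones provided no vector subspace lies between them, and an application to the Fenchel conjugacy follows.

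&nbsp;

On a normal space, an upper semicontinuous real function lying below a lower semicontinuous one is separated from it by a continuous function. This theorem of Katětov [13] and Tong [19] says that the two semicontinuities are exactly the two halves of continuity. Contesse and Penot [6] exhibited a similar pair of notions for convex sets depending on a topological parameter. They showed that polarity exchanges lower semicontinuity in a Banach space with Castaing's pseudo-upper semicontinuity [5] in its dual, and they used the conjunction of the two notions to extend the convergence of Mosco [15]. It is natural to ask whether this pair also obeys an insertion theorem. To our knowledge the question has not been considered.

The closest results are those of Nepomnyashchii [16] and Gutev [8], who insert a Vietoris continuous multifunction above an upper semicontinuous one with *compact* values in a complete metric space. Their proofs apply selection theorems in the hyperspace of compact sets. Insertion theorems for maps into ordered vector spaces are given in [3]. These results do not cover cones or epigraphs, which are unbounded, nor semicontinuity in a weak topology. The answer in our setting is also of a different kind, since it depends on the Banach space.

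Section 1 contains the required facts about polarity and selections. The insertion theorem is proved in Section 2. We build continuous selections $u_j$ of $Q$ and $v_k$ of the polar of $P$, subject to $\langle u_j,v_k\rangle\le 1$, until they describe one and the same set from inside and from outside. This constraint is not jointly convex, and we meet it by solving a bounded problem on a much larger scale. Section 3 shows that the assumptions on the Banach space are necessary. It also shows that, with Mosco's original convergence, insertion fails for sequences in every nonreflexive space. Cones and convex functions are treated in Section 4, the passage from the former to the latter being that of [6].

## 1. Pseudo-Upper Semicontinuity and Selections

Throughout, $W$ is a Hausdorff space, $Y\neq\{0\}$ is a real Banach space and $X$ is its dual. The letter $E$ stands for one of $X,Y$ and $E'$ for the other; the pairing is written in either order. We denote by $B_E$ the closed unit ball and by $\mathscr C(E)$ the family of $\sigma(E,E')$-closed convex sets containing $0$. For $C\subset E$ we set
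$$h(e',C)=\sup_{e\in C}\langle e,e'\rangle,\qquad C^\circ=\{e'\in E':h(e',C)\le 1\}.$$
Polarity is a bijection from $\mathscr C(E)$ onto $\mathscr C(E')$. Unless a weak topology is named, closures, limits and continuity in $E$ refer to the norm. Operations on multifunctions are performed pointwise.

A multifunction $F$ from $W$ to $E$ is *lower semicontinuous* (lsc) if $d(e,F(\cdot))$ is upper semicontinuous (usc) for each $e\in E$. We use the following elementary facts freely.

- Unions, closures and convex hulls of lsc multifunctions are lsc. So is the intersection of a lsc multifunction with one having an open graph.
- Let $F:W\to\mathscr C(E)$ be lsc, and let $\theta:W\times E\to\mathbb R$ be continuous, convex in its second variable and negative on $W\times\{0\}$. Then $w\mapsto\{e\in F(w):\theta(w,e)\le0\}$ is lsc, being the closure of the multifunction defined by the strict inequality.
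- A lsc multifunction remains lsc when it is replaced, on a closed subset of $W$, by a smaller lsc one.

**1.1. DEFINITION** (see [5] and [6, Proposition 1.7]). A multifunction $P:W\to\mathscr C(X)$ is *pseudo-upper semicontinuous* (puc) if $\{w:P(w)\cap K=\varnothing\}$ is open for each weak\* compact set $K$.

The next lemma is the version for convex sets of [6, Corollary 2.5]; see also [6, Corollary 3.13].

**1.2. LEMMA.** *A multifunction $P:W\to\mathscr C(X)$ is puc iff $P^\circ$ is lsc.*

*Proof.* Suppose $P^\circ$ is lsc and the weak\* compact set $K$ misses $P(w_0)$. There are $\delta>0$ and $y_1,\dots,y_n\in P(w_0)^\circ$ with $\max_i\langle x,y_i\rangle>1+\delta$ on $K$. As $K$ is bounded, for $w$ near $w_0$ there are $y_i'\in P(w)^\circ$ with $\max_i\langle x,y_i'\rangle>1$ on $K$. Thus $K$ misses $P(w)$.

Conversely, suppose $P$ is puc. Let $0\ne y\in P(w_0)^\circ$ and $\varepsilon>0$. The weak\* compact set
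$$K=\{x\in 2\varepsilon^{-1}B_X:\langle x,y\rangle\ge1+\varepsilon/(2\|y\|)\}$$
misses $P(w_0)$, hence misses $P(w)$ for $w$ near $w_0$. If $d(y,P(w)^\circ)\ge\varepsilon$, there is a unit vector $x$ with $\langle x,y\rangle\ge s+\varepsilon$, where $s=h(x,P(w)^\circ)\geq0$. Then $x/(s+\varepsilon/2)\in P(w)\cap K$. So $d(y,P(w)^\circ)<\varepsilon$ near $w_0$. ∎

The problem can therefore be given a symmetric form.

**1.3. DEFINITION.** A multifunction $S:W\to\mathscr C(E)$ is *continuous* if $S$ and $S^\circ$ are lsc. A *bracket* in $E$ is a pair of multifunctions $L,M:W\to\mathscr C(E)$ such that $L\subset M$ and both $L^\circ$ and $M$ are lsc. We say that *insertion holds over* $W$ if for each bracket $(P,Q)$ in $X$ there is a continuous $R:W\to\mathscr C(X)$ with $P\subset R\subset Q$.

The map $(L,M)\mapsto(M^\circ,L^\circ)$ exchanges brackets in $X$ with brackets in $Y$, so one may equally use brackets in $Y$. In $X$, continuous means lsc and puc, which is Mosco continuity when $X$ is reflexive. In $Y$ it is continuity for Joly's topology [12], also called the slice topology [1]; we shall not need this.

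For $C\in\mathscr C(Y)$ and $r>0$ one has
$$(C\cap rB_Y)^\circ\subset C^\circ+r^{-1}B_X,\tag{1}$$
since the right-hand side is weak\* closed, convex and contains $C^\circ\cup r^{-1}B_X$.

**1.4. LEMMA.** (a) *If $L:W\to\mathscr C(Y)$ has a lsc polar, then $h(x,L(\cdot)\cap rB_Y)$ is usc for all $x\in X$ and $r>0$.*

(b) *A lsc multifunction $S:W\to\mathscr C(E)$ with values in a fixed ball is continuous iff $h(e',S(\cdot))$ is continuous for each $e'\in E'$.*

*Proof.* (a) We have $h(z,L)=\inf\{\lambda>0:z\in\lambda L^\circ\}$. The Moreau–Rockafellar formula for the conjugate of a sum then gives
$$h(x,L\cap rB_Y)=\inf_{z\in X}\,[h(z,L)+r\|x-z\|]=\inf_{\lambda>0}\,[\lambda+r\,d(x,\lambda L^\circ)].$$
This is an infimum of usc functions of $w$.

(b) Let $S\subset rB_E$. The function $h(e',S(\cdot))$ is lsc because $S$ is. If $S^\circ$ is lsc and $h(e',S(w_0))<t$, then
$$h(e',S(w))\le t\,[1+r\,d(e'/t,S(w)^\circ)],$$
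and the right-hand side tends to $t$ as $w\to w_0$. This gives upper semicontinuity. Conversely, if $h(e',S(\cdot))$ is continuous and $e'\in S(w_0)^\circ$, then $e'/\max(1,h(e',S(w)))$ belongs to $S(w)^\circ$ and tends to $e'$. ∎

Our positive results are proved under the assumption

> (S) *either $W$ is normal and countably paracompact and $X$ is separable, or $W$ is normal and $X$ is separable and reflexive.*

In both cases $Y$ is separable. We recall two theorems of Michael [14, Theorems 3.1′ and 3.1″]. A lsc multifunction with nonempty convex values, from a normal space to a separable Banach space, has a continuous selection if its values are compact. It also has one if its values are closed and the domain is countably paracompact. For other selection results in reflexive spaces see [9].

**1.5. LEMMA.** *Assume* (S). *If $F$ is lsc and has nonempty convex values in a fixed ball of $E$, then $\operatorname{cl}F$ has a continuous selection.*

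*Proof.* Only the reflexive case needs an argument. Let $T:E\to\ell_2$ be an injective compact operator. On each closed ball it is a homeomorphism from the weak topology to the norm topology of the image. The multifunction $T(\operatorname{cl}F)$ is lsc with compact convex values, so $\operatorname{cl}F$ has a weakly continuous selection $s$.

Let $(e_j)$ be dense in $E$ and let $\varepsilon>0$. The closed sets $Z_j=\{w:\|s(w)-e_j\|\le\varepsilon/3\}$ cover $W$, and $Z_j$ lies in the open set $U_j=\{w:d(e_j,F(w))<\varepsilon/2\}$. Choose continuous $\theta_j:W\to[0,1]$ equal to $1$ on $Z_j$ and to $0$ off $U_j$. With $c_j=2^{-j}(1+\|e_j\|)^{-1}$, the map
$$u=\Big(\sum_jc_j\theta_j\Big)^{-1}\sum_jc_j\theta_je_j$$
is continuous, and $d(u,F)<\varepsilon$ by convexity.

Now put $F_0=F$. Choose inductively a continuous $u_k$ with $d(u_k,F_{k-1})<2^{-k}$, and set $F_k=\{e\in F_{k-1}:\|e-u_k\|<2^{-k}\}$, which again satisfies the assumptions. Then $\|u_{k+1}-u_k\|<2^{1-k}$, and $\lim u_k$ is a continuous selection of $\operatorname{cl}F$. ∎

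## 2. Insertion of Continuous Multifunctions

**2.1. THEOREM.** *Assume* (S). *Let $P,Q:W\to\mathscr C(X)$ be such that $P$ is puc, $Q$ is lsc and $P\subset Q$. Then there is a continuous $R:W\to\mathscr C(X)$ with $P\subset R\subset Q$. Moreover there are bounded continuous maps $u_k:W\to X$ and $v_k:W\to Y$ such that*
$$R=\operatorname{cl}\{u_k:k\ge1\},\qquad R^\circ=\overline{\operatorname{co}}\,(\{0\}\cup\{v_k:k\ge1\}).\tag{2}$$

We first solve a truncated problem in $Y$, where support functions can be used. We fix a countable dense subset $D$ of $X$.

**2.2. LEMMA.** *Assume* (S). *For each bracket $(L,M)$ in $Y$ and each $n>0$ there is a continuous $S:W\to\mathscr C(Y)$ with $L\cap nB_Y\subset S\subset M\cap nB_Y$.*

*Proof.* Let $(x_k)$ be a sequence in $D$ taking each value of $D$ infinitely often. Put $L_0=L\cap nB_Y$ and $M_0=M\cap nB_Y$. We construct $L_k,M_k:W\to\mathscr C(Y)$ with
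$$L_{k-1}\subset L_k\subset M_k\subset M_{k-1},$$
such that $M_k$ is lsc and $h(x,L_k(\cdot))$ is usc for each $x\in X$. The last two properties hold for $k=0$, by Lemma 1.4(a).

Given $L_{k-1}$ and $M_{k-1}$, the Katětov–Tong theorem yields a continuous function $r_k$ with
$$0\le h(x_k,L_{k-1})\le r_k\le h(x_k,M_{k-1}).$$
The multifunction $M_k=\{y\in M_{k-1}:\langle x_k,y\rangle\le r_k+1/k\}$ is lsc and contains $L_{k-1}$. Since $M_{k-1}(w)$ is convex and contains $0$, it has points with $|\langle x_k,y\rangle-r_k(w)|<1/k$. By Lemma 1.5, $M_k$ has a continuous selection $s_k$ with $\langle x_k,s_k\rangle\ge r_k-1/k$. We take $L_k=\overline{\operatorname{co}}\,(L_{k-1}\cup\{s_k\})$, whose support function is the maximum of two usc functions of $w$.

Let $S=\overline{\operatorname{co}}\,\{0,s_1,s_2,\dots\}$. It is lsc and is contained in every $M_k$, so
$$|h(x_k,S)-r_k|\le1/k.$$
Hence, for $x\in D$, the function $h(x,S(\cdot))$ is a uniform limit of continuous functions, and it majorizes $h(x,L_0(\cdot))$. Both support functions are $n$-Lipschitzian in $x$, so $h(x,S(\cdot))$ is continuous and majorizes $h(x,L_0(\cdot))$ for all $x\in X$. Thus $L_0\subset S$, and $S$ is continuous by Lemma 1.4(b). ∎

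The following lemma is the main step. It provides a compatible pair of selections such that, at each parameter, a given point is either cut off by one or approximated by the other.

**2.3. LEMMA.** *Assume* (S). *Let $(P,Q)$ be a bracket in $X$, let $x\in X$ and let $m\ge1$. There are bounded continuous selections $u$ of $Q$ and $v$ of $P^\circ$ such that $\langle u,v\rangle\le1$, $\|v\|\le m$ and, for each $w$,*
$$\langle x,v(w)\rangle\le1+\frac1m\quad\Longrightarrow\quad\|u(w)-x\|\le\frac{4(1+\|x\|)}{m}.\tag{3}$$

*Proof.* Lemma 2.2 gives a continuous $S$ with $Q^\circ\cap m^2B_Y\subset S\subset P^\circ$. Let $T=S\cap mB_Y$ and $p=h(x,T)$. As $T$ is lsc, Lemma 1.4(a) shows that $p$ is continuous. By Lemma 1.5, $T$ has a continuous selection $v$ with $\langle x,v\rangle\ge p-1/m$.

The map $z=x/\max(1,p)$ is a continuous selection of $T^\circ$. By (1),
$$T^\circ\subset S^\circ+m^{-1}B_X,\qquad S^\circ\subset Q+m^{-2}B_X.$$
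So, for fixed $w$, there are $a\in S(w)^\circ$ and $b\in Q(w)$ with $\|a-z(w)\|\le m^{-1}$ and $\|b-a\|\le m^{-2}$. Since $v(w)\in S(w)\cap mB_Y$, we get
$$\langle b,v(w)\rangle\le1+1/m,\qquad\|b-z(w)\|\le2/m.$$
It follows that $mb/(m+2)$ belongs to
$$F(w)=\{c\in Q(w):\langle c,v(w)\rangle<1,\ \|c-z(w)\|<2(1+\|x\|)/m\}.$$
Thus Lemma 1.5 applies to $F$. Let $u$ be a continuous selection of $\operatorname{cl}F$.

If $\langle x,v(w)\rangle\le1+1/m$, then $p(w)\le1+2/m$. Hence $\|x-z(w)\|\le2\|x\|/m$, and (3) follows. ∎

*End of the proof of Theorem 2.1.* Enumerate $D\times\{1,2,\dots\}$ as $(x_k,m_k)$, and put $(P_0,Q_0)=(P,Q)$. Given a bracket $(P_{k-1},Q_{k-1})$, let $u_k,v_k$ be provided by Lemma 2.3 for $x_k$ and $m_k$. Define $P_k$ and $Q_k$ by
$$P_k^\circ=P_{k-1}^\circ\cap\{u_k\}^\circ,\qquad Q_k=Q_{k-1}\cap\{v_k\}^\circ.$$
Both of these multifunctions are lsc. Moreover $P_k$ is the weak\* closed convex hull of $P_{k-1}\cup\{u_k\}$. It is contained in $Q_k$ because $u_k\in Q_{k-1}$, $v_k\in P_{k-1}^\circ$ and $\langle u_k,v_k\rangle\le1$. So $(P_k,Q_k)$ is a bracket.

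Set $R=\{v_k:k\ge1\}^\circ$. It contains $P$. It also contains each $u_j$, since $u_j\in P_l\subset Q_l\subset\{v_k\}^\circ$ for $l=\max(j,k)$.

Let $z\in R(w)$ and let $m\ge1$ be an integer. Choose $k$ with $m_k=m$ and $\|x_k-z\|\le m^{-2}$. Then $\langle x_k,v_k(w)\rangle\le1+1/m$, so by (3)
$$\|u_k(w)-z\|\le4(2+\|z\|)/m+m^{-2}.$$
This proves the first equality in (2), and hence $R\subset Q$. The second equality is the bipolar theorem. By (2), both $R$ and $R^\circ$ are lsc. ∎

As in the scalar case, an extension theorem follows.

**2.4. COROLLARY.** *Assume* (S). *Each continuous $R_0:W_0\to\mathscr C(X)$ on a closed subset $W_0$ of $W$ has a continuous extension $R:W\to\mathscr C(X)$. If $(P,Q)$ is a bracket on $W$ with $P\subset R_0\subset Q$ on $W_0$, one can require $P\subset R\subset Q$.*

*Proof.* Replacing $P$ and $Q$ by $R_0$ on $W_0$ gives another bracket. For the first assertion take $P=\{0\}$ and $Q=X$. ∎

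For sequences, that is, over the one-point compactification $\overline{\mathbb N}=\mathbb N\cup\{\infty\}$, separability can be weakened. The *bounding number* $\mathfrak b$ is the least cardinality of a family of null sequences in $[0,1]$ which are not all eventually majorized by a single null sequence. This is an equivalent form of the usual definition. The cardinal $\mathfrak b$ is uncountable, and each of $\mathfrak b=\aleph_1$ and $\mathfrak b>\aleph_1$ is consistent with ZFC [2]. We write $\operatorname{dens}$ for the density character.

**2.5. PROPOSITION.** *If $\operatorname{dens}X<\mathfrak b$, insertion holds over $\overline{\mathbb N}$.*

*Proof.* Let $(P,Q)$ be a bracket in $X$ and let $C=P(\infty)$. Since $\operatorname{dens}Y\le\operatorname{dens}X$, there are dense sets $A\subset C$ and $A'\subset C^\circ$ of cardinality less than $\mathfrak b$. Hence there is a null sequence $\varepsilon_n>0$ such that, for each $x\in A$ and $y\in A'$, eventually $d(x,Q(n))<\varepsilon_n$ and $d(y,P(n)^\circ)<\varepsilon_n$. With $\rho_n=\varepsilon_n^{-1/2}$, put
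$$U_n=Q(n)\cap[(C\cap\rho_nB_X)+\varepsilon_nB_X],\qquad V_n=P(n)^\circ\cap[(C^\circ\cap\rho_nB_Y)+\varepsilon_nB_Y].$$
On $U_n\times V_n$ the pairing is at most $\kappa_n=1+2\varepsilon_n^{1/2}+\varepsilon_n^2$.

Let $R(\infty)=C$, and let $R(n)$ be the weak\* closed convex hull of $P(n)\cup\kappa_n^{-1}U_n$. Then $P\subset R\subset Q$ and $V_n\subset R(n)^\circ$. Now $\kappa_n\to1$, while $d(x,U_n)\to0$ for $x\in A$ and $d(y,V_n)\to0$ for $y\in A'$. Thus $R$ and $R^\circ$ are lsc. ∎

## 3. Necessity of the Assumptions

**3.1. THEOREM.** (a) *Insertion holds over all compact spaces iff it holds over all normal countably paracompact spaces, iff $X$ is separable.*

(b) *Insertion holds over all normal spaces iff $X$ is separable and reflexive. In that case it holds over a given $W$ iff $W$ is normal.*

(c) *If $X$ is reflexive, insertion holds over $\overline{\mathbb N}$ iff $\operatorname{dens}X<\mathfrak b$.*

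In particular, the validity of insertion for sequences in a Hilbert space of density $\aleph_1$ is independent of ZFC.

In this section $e\in E$ and $e'\in E'$ are vectors with $\langle e,e'\rangle=1$. Three of our counterexamples come from the following observation: insertion forces a common rate on a pointwise convergent family of convex functions.

**3.2. LEMMA.** *Suppose insertion holds over $W$, and let $\infty$ be a point of $W$. Let $C\in\mathscr C(E)$ be a bounded subset of $\ker e'$. For $w\in W$ let $\phi_w:C\to[0,1]$ be convex and $\sigma(E,E')$-lsc, with $\phi_w(0)=0$. Suppose that $\phi_\infty=0$ and that $w\mapsto\phi_w(z)$ is usc for each $z\in C$. Then there is a continuous $\eta:W\to\mathbb R_+$ with $\eta(\infty)=0$ such that*
$$\lim_{w\to\infty}d\big(z,\{\phi_w\le\eta(w)\}\big)=0\qquad\text{for each }z\in C.\tag{4}$$

*Proof.* Put $L(\infty)=M(\infty)=C$. For $w\ne\infty$ put
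$$L(w)=\{0\},\qquad M(w)=\{z+te:z\in C,\ \phi_w(z)\le t\le1\}.$$
If $z+te\in M(w_0)$, then $z+\max(t,\phi_w(z))e$ belongs to $M(w)$ for $w\neq\infty$ and tends to $z+te$ as $w\to w_0$. Thus $(L,M)$ is a bracket.

Let $S$ be continuous with $L\subset S\subset M$. By Lemma 1.4(b), $\eta=h(e',S)$ is continuous, and $\eta(\infty)=0$. Each $z\in C=S(\infty)$ is the limit of points $z_w+t_we\in S(w)$ with $z_w\in C$. Then $z_w\to z$ and $\phi_w(z_w)\le t_w\le\eta(w)$. ∎

Parts (b) and (c) of the next proposition adapt to convex functions the classical distinction between pointwise and quasinormal convergence [4].

**3.3. PROPOSITION.** (a) *If $Y$ is not separable, insertion fails over the one-point compactification of $\omega_1\times\mathbb N$, where $\omega_1$ has its order topology.*

(b) *If $Y$ is separable and $X$ is not, insertion fails over $\overline{\mathbb N}$.*

(c) *If $Y$ has a biorthogonal system of cardinality $\mathfrak b$, insertion fails over $\overline{\mathbb N}$.*

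*Proof.* In each case we contradict Lemma 3.2. Indices in $\mathbb N$ start at $1$.

(a) Take $E=Y$. Choose a strictly increasing family $(Z_\alpha)_{\alpha<\omega_1}$ of closed separable subspaces of $\ker e'$, with $Z_\alpha=\operatorname{cl}\bigcup_{\beta<\alpha}Z_\beta$ for limit $\alpha$. Let $C$ be the unit ball of the closed subspace $\bigcup_\alpha Z_\alpha$, and let
$$\phi_{(\alpha,k)}(z)=d(z,Z_\alpha)/k.$$
For $z\in C$ the function $\alpha\mapsto d(z,Z_\alpha)$ is continuous and eventually zero. So $w\mapsto\phi_w(z)$ is continuous on the compactification, with value $0$ at $\infty$.

Suppose $\eta$ is as in Lemma 3.2. Each set $\{\eta\ge1/j\}$ is a compact subset of $\omega_1\times\mathbb N$. Hence there is an $\alpha$ with $\eta(\alpha,k)=0$ for all $k$. Since $(\alpha,k)\to\infty$ as $k\to\infty$, (4) gives $C\subset Z_\alpha$, which is false.

(b) Take $E=X$. The nonseparable hyperplane $Z=\ker e'$ is the dual of the separable space $Y/\mathbb Re'$. We apply to this quotient Stegall's theorem on separable spaces with nonseparable dual [18, Theorem 1], and lift the resulting vectors to $Y$. It gives a weak\* compact set $\Delta\subset B_Z$, nonempty clopen subsets $\Delta_s$ of $\Delta$ and vectors $y_s\in2B_Y$, indexed by the finite words $s$ in $0$ and $1$, with the following properties: $\Delta_\varnothing=\Delta$, each $\Delta_s$ is the disjoint union of $\Delta_{s0}$ and $\Delta_{s1}$, and
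$$\sum_s\,\sup_{z\in\Delta}|\langle z,y_s\rangle-1_{\Delta_s}(z)|<1.\tag{5}$$

Let $C$ be the weak\* closed convex hull of $\Delta\cup\{0\}$. Let $\Sigma$ be the set of words ending in $1$, and let $k(s)$ be the number of $1$'s in $s$. We identify $\overline{\mathbb N}$ with $\Sigma\cup\{\infty\}$ and set
$$\phi_s(z)=|\langle z,y_s\rangle|/(2k(s)).$$
For fixed $k$, the sets $\Delta_s$ with $s\in\Sigma$ and $k(s)=k$ are pairwise disjoint. By (5), the sum of $|\langle z,y_s\rangle|$ over these words is at most $2$ on $\Delta$, hence on $C$. It follows that $\phi_s(z)\to0$ as $s\to\infty$, for each $z\in C$.

Suppose $\eta$ is as in Lemma 3.2. Starting from the empty word $s_0$, choose $s_k=s_{k-1}0\cdots01$ so long that $\eta(s_k)\le k^{-2}$. Take $z\in\bigcap_k\Delta_{s_k}$. By (5), $\langle z,y_{s_k}\rangle\to1$. By (4), there are $z_k\to z$ with $|\langle z_k,y_{s_k}\rangle|\le2/k$. This is impossible, since $(y_s)$ is bounded.

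(c) Take $E=Y$. Use one pair of the system as $(e,e')$, and denote the others by $(y_\gamma,x_\gamma)_{\gamma\in\Gamma}$, with $\|y_\gamma\|=1$. Let $(\varepsilon_\gamma)_{\gamma\in\Gamma}$ be a family of null sequences as in the definition of $\mathfrak b$. On $C=\overline{\operatorname{co}}\,(\{0\}\cup\{y_\gamma:\gamma\in\Gamma\})$ we have $x_\gamma\ge0$ and $\sum_\gamma x_\gamma\le1$. So the functions
$$\phi_n(z)=\sum_\gamma\varepsilon_\gamma(n)\langle x_\gamma,z\rangle$$
are convex and weakly lsc on $C$, take values in $[0,1]$, and tend to $0$ pointwise.

Apply (4) to $y_\gamma$. For large $n$ there is $z\in C$ with $\langle x_\gamma,z\rangle\ge1/2$ and $\phi_n(z)\le\eta(n)$. Thus $2\eta$ eventually majorizes each $\varepsilon_\gamma$, a contradiction. ∎

**3.4. PROPOSITION.** *If $Y$ is not reflexive, insertion fails over some normal space.*

*Proof.* By Rudin's example [17] and Dowker's criterion [7], there is a normal space $\Omega$ with closed sets $\Omega=F_1\supset F_2\supset\cdots$ such that $\bigcap F_n=\varnothing$, while $\bigcap G_n\neq\varnothing$ whenever $G_n\supset F_n$ are open. For $a\in\Omega$ let $\nu(a)=\max\{n:a\in F_n\}$.

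Let $W$ consist of the topological sum $\Omega\times\mathbb N$ and a point $\infty$, whose neighborhoods contain all but finitely many of the copies $\Omega\times\{m\}$. This space is normal.

Take $E=Y$ and $Z=\ker e'$. As $Z$ is not reflexive, there are bounded sequences $(z_i)$ in $Z$ and $(x_n)$ in $Z^*$ with $\langle x_n,z_i\rangle=1$ for $n\le i$ and $\langle x_n,z_i\rangle=0$ for $n>i$ [11]. Let $\xi_n\in X$ equal $x_1-x_n$ on $Z$ and vanish at $e$. Put $L(\infty)=M(\infty)=[0,e]$ and
$$L(a,m)=\{0\},\qquad M(a,m)=\overline{\operatorname{co}}\,\big(\{0\}\cup\{e+z_i/m:i\ge\nu(a)\}\big).$$
We have $M(a',m)\supset M(a,m)$ for $a'$ in the open neighborhood $\Omega\setminus F_{\nu(a)+1}$ of $a$. Also $d(e,M(a,m))\le\sup_i\|z_i\|/m$. Hence $(L,M)$ is a bracket.

Suppose $S$ is continuous and $L\subset S\subset M$. Fix $m$ so large that $h(e',S(a,m))>0$ for all $a\in\Omega$. The functions $g_n(a)=h(\xi_n,S(a,m))$ are continuous by Lemma 1.4(b), and $g_n=0$ on $F_n$.

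For $y\in M(a,m)$ we have $\langle\xi_n,y\rangle\to\langle e',y\rangle/m$, since this holds on the generators and $(\xi_n)$ is bounded. Thus $\liminf_ng_n(a)>0$ for each $a$. The open sets $G_n=\{g_n<1/n\}$ therefore contain $F_n$ and have empty intersection, a contradiction. ∎

*End of the proof of Theorem 3.1.* Assertion (a) follows from Theorem 2.1 and Proposition 3.3(a), (b). Together with Theorem 2.1 and Proposition 3.4, it gives the first part of (b).

For the second part, suppose insertion holds over $W$, and let $W_0,W_1$ be disjoint closed sets. Let $P=[0,e]$ on $W_1$ and $P=\{0\}$ elsewhere. Let $Q=\{0\}$ on $W_0$ and $Q=[0,e]$ elsewhere. If $R$ is inserted in this bracket, the continuous function $h(e',R)$ equals $0$ on $W_0$ and $1$ on $W_1$. So $W$ is normal.

Finally, an infinite-dimensional reflexive space $Y$ has a Markushevich basis [10], hence a biorthogonal system of cardinality $\operatorname{dens}Y=\operatorname{dens}X$. So (c) follows from Propositions 2.5 and 3.3(c). ∎

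In [6] the weak\* compact sets may be replaced by other families of compact sets. Mosco's original convergence in a Banach space corresponds to the weakly compact sets. With this choice, insertion fails in every nonreflexive space.

**3.5. EXAMPLE.** Let $Y$ be nonreflexive, let $E=Y$ and $Z=\ker e'$, and let $(z_k)$ be a sequence in $B_Z$ with no weakly convergent subsequence. Identify $\overline{\mathbb N}$ with $\mathbb N^2\cup\{\infty\}$ and put
$$L(k,j)=[0,\,e-z_k+z_j/k],\qquad M(k,j)=Y,\qquad L(\infty)=M(\infty)=B_Z.$$
Clearly $M$ is lsc.

A weakly compact set $K$ missing $B_Z$ meets only finitely many of the sets $L(k,j)$. Otherwise, by the Eberlein–Šmulian theorem, points $t_l(e-z_{k_l}+z_{j_l}/k_l)$ with distinct indices $(k_l,j_l)$ would converge weakly to some $y\ne0$. Then $\lim t_l>0$, so $z_{k_l}-z_{j_l}/k_l$ would converge weakly. Along a subsequence, $k_l$ is constant or tends to infinity, and both cases contradict the choice of $(z_k)$.

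Now let $S$ be lsc and convex-valued, with $L\subset S\subset M$. Choose $j(k)$ with $d(z_k,S(k,j(k)))<1/k$. Taking midpoints, we get $d(e/2,S(k,j(k)))\le1/k$, although $e/2\notin S(\infty)$. So $S$ is not Mosco continuous.

Combined with Theorem 3.1(a), this shows that *Mosco continuous insertion is always possible over compact spaces iff the Banach space is separable and reflexive.*

## 4. Application to Cones and to the Fenchel Conjugacy

A continuous cone cannot always be inserted between two cones. Take $W=[0,1]$ and $e\neq0$. Let $P=\{0\}$ except that $P(1)=\mathbb R_+e$, and let $Q=\mathbb R_+e$ except that $Q(0)=\{0\}$. A continuous cone-valued multifunction between $P$ and $Q$ would take each of its two values on a nonempty open set, which is impossible. The obstruction disappears when vector subspaces are excluded.

**4.1. THEOREM.** *Assume* (S). *Let $(P,Q)$ be a bracket in $X$ whose values are cones. Suppose that for no $w$ does a vector subspace lie between $P(w)$ and $Q(w)$. Then there is a continuous cone-valued $N:W\to\mathscr C(X)$ with $P\subset N\subset Q$.*

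*Proof.* Let $R,u_k,v_k$ be given by Theorem 2.1. Choose $a_k,b_k>0$ with
$$\sum a_k\le1,\qquad\sum a_k\sup\|u_k\|<\infty,\qquad\sum b_k\sup\|v_k\|^2<\infty.$$
Writing $t^-=\max(-t,0)$, put
$$u=\sum_ka_ku_k,\qquad\bar v=\sum_kb_k\langle u,v_k\rangle^-\,v_k.$$
Then $u$ is a continuous selection of $R$, and $\bar v$ is a continuous selection of the cone $P^\circ$.

We claim that $\langle u,\bar v\rangle<0$. Fix $w$. Since $P(w)-P(w)\not\subset Q(w)$, there is $p\in P(w)$ with $-p\notin Q(w)$. So there is $y\in Q(w)^\circ$ with $\langle p,y\rangle<0$. As $y$ is nonpositive on $R(w)$ and $p\in R(w)$, the first equality in (2) gives $\langle u(w),y\rangle<0$. As $y\in R(w)^\circ$, the second gives $\langle u(w),v_k(w)\rangle<0$ for some $k$. This proves the claim.

Let $v=2\bar v/|\langle u,\bar v\rangle|$, so that $\langle u,v\rangle=-2$. Define $N$ as the polar cone of $R^\circ+v$:
$$N=\{x:h(x,R^\circ)+\langle x,v\rangle\le0\}.$$
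Since $R^\circ+v\subset P^\circ$, we have $P\subset N$. If $x\in N$, then $x$ is bounded above on the cone $Q^\circ\subset R^\circ$, so $x\in Q$. The multifunction $N^\circ=\operatorname{cl}\,\mathbb R_+(R^\circ+v)$ is lsc.

It remains to show that $N$ is lsc. The multifunction
$$N_0=\mathbb R_+\{z\in R:\langle z,v\rangle<-1\}$$
is lsc and contained in $N$. Let $x\in N(w)$, $\varepsilon>0$ and $x'=x+\varepsilon u(w)$. Then $0\le h(x',R(w)^\circ)<-\langle x',v(w)\rangle$. For $t$ strictly between the last two numbers, we have $x'/t\in R(w)$ and $\langle x'/t,v(w)\rangle<-1$. Thus $x'\in N_0(w)$, and $N=\operatorname{cl}N_0$ is lsc. ∎

Let $\Gamma(E)$ be the set of proper convex $\sigma(E,E')$-lsc functions on $E$; conjugates are taken in the duality between $X$ and $Y$. A family $(f_w)$ in $\Gamma(E)$ is called *epi-usc* if $w\mapsto\operatorname{epi}f_w$ is lsc.

**4.2. THEOREM.** *Assume* (S). *Let $(f_w)$ in $\Gamma(X)$ and $(g_w)$ in $\Gamma(Y)$ be epi-usc families with $f_w\le g_w^*$ for each $w$. Then there is a family $(\varphi_w)$ in $\Gamma(X)$ such that*
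$$f_w\le\varphi_w\le g_w^*\qquad\text{for each }w,$$
*both $(\varphi_w)$ and $(\varphi_w^*)$ are epi-usc, and $w\mapsto\operatorname{epi}\varphi_w$ is puc. When $X$ is reflexive, $(\varphi_w)$ and $(\varphi_w^*)$ are thus Mosco continuous.*

*Proof.* As in [6, Section 4], pair $X\times\mathbb R^2$ with $Y\times\mathbb R^2$ by
$$\langle(x,r,s),(y,r',s')\rangle=\langle x,y\rangle-rs'-sr'.$$
By the *section* of a cone we mean the set of $(x,r)$ such that $(x,r,1)$ belongs to it. We use three facts.

(i) A closed convex cone which lies in $\{s\ge0\}$ and has a nonempty section $A$ is the norm closure of $\mathbb R_+(A\times\{1\})$. Indeed, one can add to any of its points a small multiple of a point of $A\times\{1\}$.

(ii) For $\psi\in\Gamma(E)$, the polar cone of $\operatorname{epi}\psi\times\{1\}$ lies in $\{s\ge0\}$ and has section $\operatorname{epi}\psi^*$. This is immediate from the definitions.

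(iii) The section of a lsc cone-valued multifunction is lsc [6, Lemma 3.1(c)].

Let $Q(w)$ and $P(w)$ be the polar cones of $\operatorname{epi}f_w^*\times\{1\}$ and $\operatorname{epi}g_w\times\{1\}$, respectively. By (i) and (ii), they are the closed cones generated by $\operatorname{epi}f_w\times\{1\}$ and $\operatorname{epi}g_w^*\times\{1\}$. So $P\subset Q$ and $Q$ is lsc. The polar $P(w)^\circ$ is the closed cone generated by $\operatorname{epi}g_w\times\{1\}$, so $P^\circ$ is lsc too. No subspace lies between $P(w)$ and $Q(w)$, because $P(w)$ meets $\{s=1\}$ and $Q(w)\subset\{s\ge0\}$.

Let $N$ be given by Theorem 4.1, and let $A(w)$ be the section of $N(w)$. It is weak\* closed and convex, and lies between $\operatorname{epi}g_w^*$ and $\operatorname{epi}f_w$. Since $(0,1,0)\in P(w)\subset N(w)$, it is the epigraph of some $\varphi_w\in\Gamma(X)$ with $f_w\le\varphi_w\le g_w^*$. By (i) and (ii), the section of $N(w)^\circ$ is $\operatorname{epi}\varphi_w^*$. Hence both families are epi-usc, by (iii). Finally $N$ is puc by Lemma 1.2, and so is its section. ∎

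**4.3.** *Remark.* The assumption on $(g_w)$ cannot be replaced by pseudo-upper semicontinuity of $\operatorname{epi}g_w^*$ alone. On $\mathbb R$, take $f_n=0$, let $g_n^*$ be the indicator function of $\{n\}$, and let $f_\infty=g_\infty^*$ be that of $\{0\}$. Any epi-usc convex family between them satisfies $\varphi_n(1)\to0$, whereas $\varphi_\infty(1)=+\infty$. What fails here is condition (H) of [6, Proposition 4.4].

**4.4.** *Remark.* The restrictions of Section 3 apply to functions as well. Given a bracket $(P,Q)$ in $X$, let $f_w$ be the indicator function of $Q(w)$ and let $g_w$ be the gauge of $P(w)^\circ$. These families are epi-usc, and $g_w^*$ is the indicator function of $P(w)$. If $(\varphi_w)$ is as in Theorem 4.2, then $R(w)=\{\varphi_w\le1\}$ lies between $P(w)$ and $Q(w)$ and is puc. It is also lsc, because $\varphi_w(0)=0$. So the conclusion of Theorem 4.2 holds over all compact spaces only if $X$ is separable, and over all normal spaces only if $X$ is also reflexive.
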